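# A Short Proof of the Soft-Constraint Bound for Structured SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured SVMs are often trained through a linear programming relaxation in which overlapping local predictions must agree. Meshi, Srebro and Hazan (2015) replaced the agreement constraints by a quadratic penalty, and their main theorem bounds the resulting change in the optimal value. The proof estimates the norm of the agreement variables by dualizing an auxiliary optimization problem twice. We show that it suffices to clip these variables: after a shift, capping them at the range of the factor scores never increases the objective. This proves the theorem in a few lines, without duality. It also improves the bound by a factor of at least $64Y_{\max}$, where $Y_{\max}$ is the largest number of states of a variable. For factors of bounded size, the dependence on the number of factors drops from quadratic to linear.

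## 1 Introduction

A structured predictor scores an output by adding up local scores on overlapping groups of labels. Maximizing such a sum is hard in general, so training commonly relies on dual decomposition. Each local score is then maximized separately, and auxiliary *agreement variables* $\delta$ push the local maximizers toward a common labeling.

Meshi, Srebro and Hazan (2015), henceforth MSH, proposed to penalize disagreement instead of forbidding it. In the primal objective this adds the term $\frac{\rho}{2}\|\delta\|^2$, and it permits a Frank-Wolfe method that handles one factor at a time. Their Theorem 4.1 justifies the change by showing that the optimal value moves by at most $\frac{\rho}{2}h$, for an explicit $h$. The whole difficulty is to show that the unpenalized problem has a solution in which $\delta$ is small.

In this note we obtain such a solution directly. Given any $\delta$, we shift each of its blocks to have minimum zero and cut off the large entries. A comparison of each local maximum before and after shows that the objective has not increased. The argument relies on no earlier result. It gives the theorem under the original assumptions with a smaller constant, and an example shows that the new bound can hold with equality.

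## 2 Related Work

The proof in MSH (Appendix B.1) is the zero-temperature version of an argument of Meshi, Jaakkola and Globerson (2012, supplementary Lemma 1.2). It maximizes $\|\delta\|_1$ over the centered points of a sublevel set. To do so it introduces sign vectors, duplicates $\delta$, forms a Lagrangian with three families of multipliers, dualizes the resulting local problems, and constructs a feasible dual point. This controls the entire centered sublevel set, whereas the theorem needs only one small solution. We keep two elementary ingredients from MSH, the reduction to a norm bound and the invariance of the objective under shifts, and replace the rest. Meshi, Mahdavi and Schwing (2015) study quadratic regularization of the same kind for MAP inference. We know of no earlier simplification of the proof.

The principle that multipliers need not vary more than the costs is familiar from optimal transport, where it follows from the $c$-transform (Villani, 2003, Chapter 1). Lin et al. (2022) prove a version for entropic multimarginal transport from the optimality conditions. Like us, they center each block and pass from an entrywise bound to a Euclidean one. Jambulapati et al. (2019) show that an $\ell_1$ penalty on the transport constraints is exact, which confines the multipliers to a box. Their proof uses the rounding procedure of Altschuler et al. (2017).

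These results are close to our setting, since for fixed singleton marginals each pairwise factor poses a transport problem (Savchynskyy and Schmidt, 2012). Lee et al. (2020) apply the same rounding edge by edge in MAP inference, and Belanger et al. (2014) connect non-smooth penalties in dual decomposition to box constraints. The idea of an entrywise bound is therefore not new. Our contribution is to obtain it for the training objective by one simultaneous clipping step, without marginals, rounding or optimality conditions, and to deduce the theorem of MSH from it.

## 3 Problem Formulation

We use the setting of MSH. There are $M$ training examples $(x^{(m)},y^{(m)})$. Each has output variables $i$ with finite state sets $Y_i$, and factors $c$, which are sets of variables with assignments $y_c\in\prod_{i\in c}Y_i$. Given weights $w$, a variable or factor $\alpha$ has the score

$$\theta^{(m)}_\alpha(y_\alpha;w)=w_\alpha^\top\Big(\phi_\alpha(x^{(m)},y_\alpha)-\phi_\alpha(x^{(m)},y^{(m)}_\alpha)\Big)+\Delta(y_\alpha,y^{(m)}_\alpha),$$

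where $\phi_\alpha$ is the local feature map and $\Delta$ is the loss. The vector $\delta$ has one block $\delta^{(m)}_{ci}\in\mathbb{R}^{Y_i}$ for each example $m$, factor $c$ and variable $i\in c$. The relaxed training problem $G$ minimizes

$$
\begin{aligned}
g(w,\delta)=\frac{\lambda}{2}\|w\|^2+\frac1M\sum_m\Bigg[&\sum_i\max_{y_i}\Big(\theta^{(m)}_i(y_i;w)+\sum_{c:i\in c}\delta^{(m)}_{ci}(y_i)\Big)\\
+&\sum_c\max_{y_c}\Big(\theta^{(m)}_c(y_c;w)-\sum_{i\in c}\delta^{(m)}_{ci}(y_i)\Big)\Bigg].
\end{aligned}\tag{1}
$$

We call the maxima in the first line *variable terms* and those in the second *factor terms*. For $\rho>0$, the soft problem $G_\rho$ minimizes

$$g_\rho(w,\delta)=g(w,\delta)+\frac{\rho}{2}\|\delta\|^2. \tag{2}$$

The two optimal values are denoted by $g^*$ and $g^*_\rho$.

As in MSH, weights have norm at most $B$, features have norm at most $R$, and losses are at most $L$. These constants enter their proof and ours only through the bound

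$$\|\theta\|_\infty\le 2BR+L, \tag{3}$$

which MSH state in the setup of their theorem. It follows from the Cauchy-Schwarz inequality, with $R$ and $L$ bounding the local features and losses. Finally, $Y_{\max}=\max_i|Y_i|$, and $q$ is the largest total number of variables and factors in one example.

## 4 The Cost of Soft Constraints

In this section we bound $g^*_\rho-g^*$ in terms of two quantities. The first is the number $N$ of coordinates of $\delta$. The second is any number $r\ge0$ that bounds the range of the factor scores:

$$\max_{y_c}\theta^{(m)}_c(y_c;w)-\min_{y_c}\theta^{(m)}_c(y_c;w)\le r\qquad\text{for all } m,\ c \text{ and } \|w\|\le B. \tag{4}$$

By Eq. (3), the choice $r=2(2BR+L)$ is always valid.

**Theorem 4.1.** *Let $\bar h=Nr^2/4$. Then*

$$g^*_\rho-\frac{\rho}{2}\bar h\;\le\; g^*\;\le\; g^*_\rho .$$

*For $r=2(2BR+L)$ we have $\bar h\le h/(64Y_{\max})$, where $h=M(8Y_{\max}q(BR+L))^2$. In particular, $g^*_\rho-\frac{\rho}{2}h\le g^*\le g^*_\rho$.*

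The last assertion is Theorem 4.1 of MSH. Appendix A contains the complete proof. The idea is to view $\delta_{ci}(y_i)$ as a price that factor $c$ pays for using state $y_i$. Once a state costs $r$ more than the cheapest one, the factor has nothing to gain by using it, so a higher price serves no purpose.

The guarantee carries over to approximate solutions.

**Corollary 4.2.** *If $g_\rho(w,\delta)\le g^*_\rho+\epsilon$, then $g(w,\delta)\le g^*+\epsilon+\frac{\rho}{2}\bar h$.*

Indeed, $g(w,\delta)\le g_\rho(w,\delta)\le g_\rho^*+\epsilon$, and Theorem 4.1 bounds $g^*_\rho$. A duality gap of at most $\epsilon$ implies the hypothesis, so Theorem 4.2 of MSH also holds with $\bar h$ in place of $h$.

### 4.1 Dependence on the Problem Size

If every factor has at most $s$ variables, then $N\le MY_{\max}sq$. With $r=2(2BR+L)$ this gives

$$\bar h\le MY_{\max}\,s\,q\,(2BR+L)^2 .$$

For pairwise models, for example, $\bar h$ is at most linear in each of $q$ and $Y_{\max}$, while $h$ is quadratic in both. The next result shows that the constant in $\bar h=Nr^2/4$ cannot be lowered. It is not needed for Theorem 4.1.

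**Proposition 4.3.** *For all integers $M,k\ge1$ and every $r>0$, there is a pairwise binary training problem with $M$ examples and $q=3k$ that satisfies Eq. (4) and has $g^*_\rho-g^*=\frac{\rho}{2}\bar h$ for all $0<\rho\le 1/(Mr)$.*

The construction is in Appendix B. There $\bar h=Mkr^2$, and none of $q$, $Y_{\max}$, $B$, $R$, $L$ depends on $M$. The factor $M$, which MSH discuss after their theorem, is thus unavoidable in a bound that is proportional to $\rho$ and valid for every $\rho>0$.

## 5 Conclusion and Future Work

The soft-constraint guarantee follows from one local fact: a block of agreement variables never needs a larger range than the scores of its factor. Clipping proves this fact directly and improves the constant. The example attaining our bound requires $\rho\le1/(Mr)$, whereas the experiments of MSH find small gaps for fixed $\rho$ and growing $M$. It would be useful to find conditions on the data that explain that regime.

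# Supplementary Material

## A Proof of Theorem 4.1

Since $g\le g_\rho$ pointwise, $g^*\le g^*_\rho$. For the other inequality, take any $(w,\delta)$ with $\|w\|\le B$, and let $\tilde\delta$ be given by Lemma A.1 below. Then $\|\tilde\delta\|^2\le Nr^2/4=\bar h$, so

$$g^*_\rho\le g(w,\tilde\delta)+\frac{\rho}{2}\|\tilde\delta\|^2\le g(w,\delta)+\frac{\rho}{2}\bar h .$$

Taking the infimum over $(w,\delta)$ gives $g^*_\rho\le g^*+\frac{\rho}{2}\bar h$. (If $w$ is unconstrained and $B$ only bounds the weights of some minimizer of $g$, apply the display to that minimizer.)

It remains to compare $\bar h$ with $h$. An example with $n$ variables has at most $q-n$ factors, hence at most $n(q-n)\le q^2/4$ pairs $(c,i)$. Thus $N\le MY_{\max}q^2/4$, and for $r=2(2BR+L)$,

$$\bar h=N(2BR+L)^2\le MY_{\max}q^2(BR+L)^2=\frac{h}{64Y_{\max}}. \qquad\square$$

### A.1 Clipping $\delta$

**Lemma A.1.** *For every $w$ with $\|w\|\le B$ and every $\delta$, there is a $\tilde\delta$ with $\|\tilde\delta\|_\infty\le r/2$ and $g(w,\tilde\delta)\le g(w,\delta)$.*

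*Proof.* We treat each example separately and omit $m$ and $w$. Adding a constant to a block $\delta_{ci}$ raises the term of $i$ and lowers the term of $c$ by that constant, so $g$ does not change. We may therefore assume that every block has minimum $0$. Define

$$\delta'_{ci}(y_i)=\min\{\delta_{ci}(y_i),\,r\}\in[0,r].$$

No variable term increases, because $\delta'\le\delta$.

Now fix a factor $c$, and let $V$ be its term before clipping. Choosing a zero of $\delta_{ci}$ for each $i\in c$ shows that $V\ge\min\theta_c$. Consider any assignment $y_c$. If none of the entries $\delta_{ci}(y_i)$, $i\in c$, was clipped, then its value is unchanged and so is at most $V$. Otherwise one of the entries $\delta'_{ci}(y_i)$ equals $r$ and the others are nonnegative, so by Eq. (4),

$$\theta_c(y_c)-\sum_{i\in c}\delta'_{ci}(y_i)\;\le\;\max\theta_c-r\;\le\;\min\theta_c\;\le\; V .$$

Hence no factor term increases either, and $g(w,\delta')\le g(w,\delta)$. Subtracting $r/2$ from every entry of $\delta'$ leaves $g$ unchanged and gives $\tilde\delta$. $\square$

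## B Proof of Proposition 4.3

Let all features be zero, so that $w=0$ is optimal in both problems. Each example has $2k$ variables with states $\{0,1\}$ and true label $1$. The factors are $k$ disjoint pairs $c=\{i,j\}$. The local losses, and hence the scores, are

$$\theta_i(y_i)=r\,\mathbb{1}\{y_i=0\},\qquad \theta_c(y_i,y_j)=r\,\mathbb{1}\{y_i\ne y_j\}.$$

Then Eq. (4) holds, $q=3k$, $N=4Mk$ and $\bar h=Mkr^2$. Both objectives split into $Mk$ independent, identical parts, one for each pair.

Consider a pair $c=\{1,2\}$. Put $d_i=\delta_{ci}(1)-\delta_{ci}(0)$ and $u_i=\max\{r-d_i,0\}$. The three terms of this pair in Eq. (1) add up to

$$S=\max\{r,d_1\}+\max\{r,d_2\}+\max\{0,\ r-d_1,\ r-d_2,\ -d_1-d_2\}\;\ge\;2r+\frac{u_1+u_2}{2}.$$

Since $S=2r$ at $d_1=d_2=r$, we get $g^*=2kr$.

For the soft problem, $(d_i-r)^2\ge0$ gives $\|\delta_{ci}\|^2\ge d_i^2/2\ge r^2/2-ru_i$. The pair therefore contributes

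$$\frac SM+\frac{\rho}{2}\big(\|\delta_{c1}\|^2+\|\delta_{c2}\|^2\big)\;\ge\;\frac{2r}{M}+\frac{\rho r^2}{2}+\Big(\frac1M-\rho r\Big)\frac{u_1+u_2}{2}$$

to $g_\rho$. The last summand is nonnegative when $\rho\le1/(Mr)$. Summing over the $Mk$ pairs gives $g^*_\rho\ge g^*+\frac{\rho}{2}\bar h$, and Theorem 4.1 gives the reverse inequality. $\square$
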